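# When Re-solving Is Necessary: Memory Lower Bounds for Online Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for online linear programming (OLP) either re-solve linear programs (LPs) on the stored history or apply first-order updates to a few numbers per resource. Recent first-order methods match the regret order of re-solving on a fixed instance, which suggests that LP solves are dispensable. We prove that they are not, once the number $m$ of resources may grow with the horizon $T$. We construct bounded i.i.d. packing instances, with budgets proportional to $T$, on which one background LP solve gives zero regret with high probability, while every policy with $T/\mathrm{polylog}(T)$ bits of memory has regret $\tilde\Omega(\sqrt m)$. For $m=\tilde\Theta(T)$ this is $\tilde\Omega(\sqrt T)$, the largest separation possible up to logarithms. We then show that each further solve matters. For every fixed $K$, there are instances on which $K$ adaptively timed solves, combined with any online method that keeps $O(m^2)$ words, leave regret $\tilde\Omega(T^{1/(K+20)})$, whereas $K+1$ solves give $O(\log^{3/2}T)$. The lower bounds are unconditional and place no limit on running time.

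## 1 Introduction

In online linear programming, a seller holds $m$ resources and meets $T$ customers in sequence. Each customer asks for a bundle and offers a payment, and the seller must accept or decline on the spot. Requests are independent draws from an unknown distribution. Regret is the revenue lost relative to the LP that sees all of them in advance.

Two families of algorithms dominate the subject. LP-based methods store the history and optimize over it repeatedly. First-order methods adjust a price vector and discard each request after use. Sun, Gao, Vitercik and Ye (2025) asked whether low regret is compatible with computational efficiency, and proposed running the two in parallel. Their policy re-solves every $f$ periods and has regret $O(\log(T/f)+\sqrt f)$ under non-degeneracy. They use this bound to choose $f$ for a given computational budget.

An upper bound does not show that such a trade-off is unavoidable, and later work points the other way. With no LP solves, Lyu (2026) obtains $O(\log T)$ regret under non-degeneracy, and Li and Zhang (2026) obtain $O(1)$ under finite support. The constants in these results depend on the instance. They therefore leave open the regime in which the LP itself is large, which is where solving it is most costly. This leads to our question:

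> *Can LP solves deliver regret that no lightweight online method can, and if so, how many solves are needed?*

**Our contributions.** We model a lightweight method by the number of bits it retains between arrivals. This covers every step-size rule, momentum scheme, mirror map and restart schedule.

- *One solve versus none.* A single solve can take the regret from the worst-case rate to zero.

  **Theorem 1.1** (Informal version of Theorem 3.2). *For $\mathrm{polylog}(T)\le m\le T/\mathrm{polylog}(T)$, there are instances on which one LP solve gives zero regret with high probability, and every policy with $T/\mathrm{polylog}(T)$ bits has regret $\tilde\Omega(\sqrt m)$.*

  The lower bound persists if customers wait in batches of size $T/\mathrm{polylog}(T)$ and each batch is optimized without restriction.

- *A hierarchy of solves.* We give the online method an unrestricted offline solver that reads the whole history.

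  **Theorem 1.2** (Informal version of Theorem 3.5). *For every fixed $K$, there are instances on which $K$ solver calls and $O(m^2)$ words of online memory give regret $\tilde\Omega(T^{1/(K+20)})$, and $K+1$ LP solves give $O(\log^{3/2}T)$.*

- *Re-solving schedules.* In a bound that is uniform in $m$, a re-solving period $f$ must cost a power of $f$. Staying within polylogarithmic factors of the best achievable regret can require $\Omega(\log T/\log\log T)$ solves, even when $m=\mathrm{polylog}(T)$.

To our knowledge, these are the first regret lower bounds in OLP that separate policies by their memory, or by their number of solves when prices may change in every period.

**Key Challenges.** Memory lower bounds usually divide the input among a few parties. An i.i.d. stream instead shows each request type many times, interleaved with all the others. We work with the stream directly. We show that a small memory cannot notice when the early copies of a rare type are erased, and we apply this fact along a hidden path of types.

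The second difficulty is to make this hidden structure valuable. There must be more types than the policy has bits, and hence more types than resources. At the same time, bounded data and linear budgets keep the dual prices bounded. We compress a large network into few resources by random codes, and use explicit dual solutions to show that no combination of other requests can replace the hidden paths.

### 1.1 Related Literature

**LP-based Methods.** Agrawal, Wang and Ye (2014) re-solve on a doubling schedule. Re-solving in every period gives nearly logarithmic or logarithmic regret for non-degenerate continuous inputs (Li and Ye, 2022; Bray, 2025). For finite support, $O(\log\log T)$ solves give constant regret (Li, Wang and Zhang, 2024). The regret lower bounds in this literature hold for all policies, so they do not distinguish the two families.

**First-order Methods.** Subgradient and mirror descent have square-root regret (Li, Sun and Ye, 2020). With multiplicative updates the bound is $O(\sqrt{T\log m})$ (Agrawal and Devanur, 2015; Balseiro, Lu and Mirrokni, 2023). Under regularity conditions it improves to $O(T^{1/3})$ (Gao et al., 2024), $O(\log^2T)$ (Ma et al., 2025) and $O(\log T)$ (Lyu, 2026). These methods keep $O(m)$ numbers. The primal method of Li and Zhang (2026) keeps variables for every request type, which on our instances exceeds the memory limit.

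| Paper | Setting | LP solves | Regret |
|---|---|---|---|
| Bray (2025) | Continuous, non-degenerate | $T$ | $O(\log T)^*$ |
| Sun et al. (2025) | Continuous, non-degenerate | $T/f$ | $O(\log(T/f)+\sqrt f)^*$ |
| Lyu (2026) | Continuous, non-degenerate | $0$ | $O(\log T)^*$ |
| Li and Zhang (2026) | Finite support | $0$ | $O(1)^*$ |
| Balseiro et al. (2023) | Bounded | $0$ | $O(\sqrt{T\log m})$ |
| **Theorem 3.2** | Hard family, $m=\tilde\Theta(T)$ | $0$ versus $1$ | $\tilde\Omega(\sqrt T)$ versus $\le 1/T$ |
| **Theorem 3.5** | Hard family | $K$ versus $K+1$ | $\tilde\Omega(T^{1/(K+20)})$ versus $O(\log^{3/2}T)$ |

*Table 1. An asterisk marks constants that depend on the instance. Our lower bounds assume bounded online memory.*

**Delay in Decision-making.** Xie, Ma and Xin (2023) and Xu, Glynn and Ye (2024) show that postponing decisions reduces regret. On our instances, long delays do not compensate for a short memory.

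**Memory-bounded Computation.** Memory lower bounds are known for regression and linear prediction (Sharan, Sidford and Valiant, 2019; Dagan, Kur and Shamir, 2019) and for convex optimization (Marsden et al., 2022). Closest to our technique is the random-query model of Raz and Zhan (2020) and Dinur (2023). The principle that a small memory cannot track which coupons have appeared is theirs. Lemma B.1 is a version of it, which we prove directly. Pointer chasing is a classical source of hardness (Nisan and Wigderson, 1993). It has been used for randomly ordered streams (Chakrabarti, Cormode and McGregor, 2008), and related round-elimination arguments apply to multi-pass LP solving (Assadi, Karpov and Zhang, 2019). Our dual solutions are the least-squares certificates of sparse recovery (Fuchs, 2004; Candès and Tao, 2005).

**Paper organization.** Section 2 defines the model. Section 3 gives the instances, algorithms and theorems, and Section 4 discusses their scope. The appendix contains the proofs.

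## 2 Problem Setup

Throughout, $L=\lceil\log_2T\rceil$ and $T$ exceeds a sufficiently large absolute constant. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise, and a tilde hides powers of $L$. We write $\mathrm{TV}$ for total variation distance.

### 2.1 OLP Formulation

Requests $(r_t,a_t)$, $t=1,\dots,T$, are drawn independently from an unknown distribution $\mathcal P$. With $A=(a_1,\dots,a_T)$ and budget $b\in\mathbb R^m$, the hindsight problem is
$$\mathrm{OPT}=\max\{\langle r,x\rangle:\ Ax\le b,\ x\in[0,1]^T\}.\tag{PLP}$$
Our lower bounds allow fractional decisions. Our algorithms make binary ones.

### 2.2 Algorithms for OLP

**Bounded-memory policies.** An *$S$-bit policy* has a state in $\{0,1\}^S$. In period $t$, it computes $x_t$ and its next state as arbitrary functions of $t$, the current state and the current request. These functions may depend on $T$, $b$, the family of possible distributions, and an independent random seed. A method that keeps $O(m)$ words of $O(L)$ bits has $S=O(mL)$.

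An *$S$-bit batch policy* reads $f$ requests at a time, decides on them together, and carries $S$ bits to the next batch.

**Hybrid policies.** An *$S$-bit hybrid policy* may also *call* an offline solver at the end of any period. The decision to call depends on the period, the state and the seed. A call instantly overwrites the state with an arbitrary function of all requests seen so far. Both algorithms of Sun et al. (2025), run in finite precision, are hybrid policies that call at multiples of $f$.

### 2.3 Performance Metrics

We adopt the criterion of Sun et al. (2025). Let $\mathrm{reg}(x)=\mathrm{OPT}-\langle r,x\rangle$ and $\mathrm{viol}(x)=\|(Ax-b)^+\|_2$. For a family $\Xi$ of distributions,
$$\Delta_T=\sup_{\mathcal P\in\Xi}\mathbb E_{\mathcal P}[\mathrm{reg}(x)+\mathrm{viol}(x)].$$
For a policy that never exceeds the budget, this is the worst-case expected regret.

### 2.4 Assumptions and Auxiliary Results

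All our instances satisfy the usual boundedness condition with absolute constants.

**Assumption 2.1** (Boundedness). We have $r_t\in[0,1]$, $a_t\in[0,1]^m$, and $b_i/T\in[1/20,1/10]$ for every $i$.

We use four standard facts. See Boucheron, Lugosi and Massart (2013) for the first three, and Vershynin (2012, Theorem 5.39) for the last.

- **(F1)** A binomial variable $Y$ with mean $\lambda$ satisfies $\mathbb P(Y\le(1-\delta)\lambda)\le e^{-\delta^2\lambda/2}$ for $\delta\in[0,1]$. It also satisfies $\mathbb P(Y\ge2\lambda')\le e^{-\lambda'/3}$ for $\lambda'\ge\lambda$.
- **(F2)** A uniform sign vector $\xi$ satisfies $\mathbb P(|\langle p,\xi\rangle|>u)\le2e^{-u^2/(2\|p\|_2^2)}$.
- **(F3)** Let $F_1,\dots,F_D$ be mean-zero functions of the same $M$ independent variables. If changing one variable changes each function by at most $\delta$, then $\mathbb E\max_iF_i\le\delta\sqrt{M\ln D/2}$.
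- **(F4)** There is an absolute constant $C$ such that, for $q\ge CH$, a uniform $q\times H$ sign matrix has least singular value at least $\sqrt q/2$ with probability at least $1-2e^{-q/C}$.

## 3 The Necessity of Re-solving

### 3.1 Instance Design

**Signatures and fees.** Let $m=2q$ and $B=\lfloor T/8\rfloor$. We describe a request by a *signature* $z\in[-2,2]^q$ and a *fee* $w\in[-1,1]$, and the budget by a *target* $g\in\mathbb R^q$:
$$a=\Big(\tfrac12\mathbf 1+\tfrac z4,\ \tfrac12\mathbf 1-\tfrac z4\Big),\qquad r=\tfrac12-\tfrac w4,\qquad b=\Big(\tfrac B2\mathbf 1+\tfrac g4,\ \tfrac B2\mathbf 1-\tfrac g4\Big).$$
Assumption 2.1 holds whenever $\|g\|_\infty\le T/100$. A *filler* is a request with $z=0$ and $w=0$. For a decision vector $x$, put
$$N=\sum_tx_t,\qquad Z=\sum_tz_tx_t,\qquad W=\sum_tw_tx_t,\qquad \mathrm{cost}(x)=W+\|Z-g\|_\infty.$$

**Lemma 3.1** (Cost Form). *The largest coordinate of $Ax-b$ is $e(x)=(N-B)/2+\|Z-g\|_\infty/4$, and*
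$$\langle r,x\rangle=\tfrac B2-\tfrac14\mathrm{cost}(x)+e(x),\qquad \mathrm{viol}(x)\ge e(x).\tag{1}$$
*For every $p$ with $\|p\|_1\le1/2$,*
$$\mathrm{cost}(x)\ge\langle p,g\rangle+\sum_t\big(w_t-\langle p,z_t\rangle\big)x_t+\tfrac12\|Z-g\|_\infty.\tag{2}$$

We call $w-\langle p,z\rangle$ the *reduced cost* of a request.

**Networks.** A *network* has disjoint layers $V_1,\dots,V_k$ of $n$ vertices each, and a hidden map $h$ that sends each $V_j$, $j<k$, into $V_{j+1}$. Every vertex has a public *code* $\Phi_v\in\{\pm1\}^q$. It also has a request type, its *link*, with signature
$$z_v=\Phi_v-\Phi_{h(v)}\quad(v\notin V_k),\qquad z_v=\Phi_v\quad(v\in V_k).$$
The *path* of $s\in V_1$ is the sequence $s,h(s),h(h(s)),\dots$, which ends in $V_k$. The signatures along it sum to $\Phi_s$. Some public vertices of $V_1$ are designated as *roots*. We write $Q$ for the union of their paths, and call the links of all other vertices *decoys*.

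### 3.2 Regret Analysis

The first upper bound uses the classical booking-limit control (Talluri and van Ryzin, 2004).

> **Algorithm 1: One Solve with Quotas**
>
> 1. Store and reject the first $\lfloor T/3\rfloor$ requests.
> 2. Solve (PLP) on these requests with the full budget $b$. Give each distinct column $(r,a)$ a quota equal to its total mass in the solution, rounded down. Reject all requests in the meantime.
> 3. In the last $\lfloor T/3\rfloor$ periods, accept a request if its column has a positive quota, and then decrease that quota by one.

The solver has a third of the horizon to finish, and no customer waits for it.

**Theorem 3.2** (One Solve versus None). *Let $m$ be even with $L^5\le m\le T/L^{12}$. There are a budget $b$ and a finite family $\Xi$ satisfying Assumption 2.1 with the following properties.*

*(a) Every $S$-bit policy with $S\le T/L^{12}$ has*
$$\Delta_T=\Omega\big(\sqrt m/L^{5/2}\big).$$
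*The same holds for $S$-bit batch policies with $f\le T/(200L)$.*

*(b) Algorithm 1 never exceeds the budget. For every $\mathcal P\in\Xi$, its regret is zero with probability at least $1-T^{-2}$. In particular, it has $\Delta_T\le1/T$.*

**Remark 3.3** (Optimality of the Rate). For $m=\Theta(T/L^{14})$, policies with $O(m)$ words have regret $\Omega(\sqrt T/L^{19/2})$. This matches the $O(\sqrt{T\log m})$ guarantee of mirror descent up to logarithms. Because Algorithm 1 is itself online, the gap is not an artifact of the hindsight benchmark.

**Remark 3.4** (Optimality of the Memory Threshold). The family has at most $T^2$ possible columns. Thus $O(TL)$ bits suffice to store the history and run Algorithm 1. On this family, the regret falls from $\tilde\Omega(\sqrt m)$ to $1/T$ within a polylogarithmic range of memory sizes.

**Technical Intuitions.**

- **What the LP finds.** We take $g$ to be the sum of the roots' codes, and charge the same small fee for every link. The cheapest way to reach $g$ is to buy the links on the roots' paths. Each link arrives $\Theta(L)$ times, so the first third of the horizon reveals these paths and the last third supplies them.
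- **What a small memory misses.** A useful link looks like a decoy until its predecessor has been identified. The policy cannot remember the links it has already passed, so it must wait for a fresh copy. It therefore advances $O(L)$ layers during the horizon, and we make the paths longer than that.

### 3.3 Extension to Several Solves

In Theorem 3.2, early rejections can be made up later. We now add requests whose value is lost if they are misjudged, and place a separate network at each of $K+1$ time scales.

**Theorem 3.5** (Hierarchy of Solves). *Let $K\ge0$, $R\ge L^3$ and $S\ge R^6$ be integers with $\tau:=SR^{K+9}\le T$. There are a budget $b$ and a finite family $\Xi$ satisfying Assumption 2.1, with $m=\Theta(R^4L^2)$, that have the following properties.*

*(a) Every $S$-bit hybrid policy that always makes at most $K$ calls before period $\tau$ has $\Delta_T=\Omega(R/\sqrt L)$, however many calls it makes afterwards.*

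*(b) Algorithm 2 is an $S$-bit hybrid policy that solves $K+1$ LPs, never exceeds the budget, and has $\Delta_T=O(L^{3/2})$.*

The family is built as follows. Set
$$g=0,\qquad k=9R,\qquad M_\ell=SR^{8+\ell},\qquad \varphi=\frac1{16k^2\sqrt L}.$$
For $\ell=0,\dots,K$, network $\ell$ has $k$ layers of $n_\ell=\lfloor M_\ell/(16Lk)\rfloor$ vertices, and $k$ roots. Each last-layer vertex $v$ carries a hidden bit $\sigma(v)$. There are three kinds of request.

- Each link of network $\ell$ has probability $1/M_\ell$. Its fee is $\varphi(1+2k\sigma(v))$ in the last layer and $\varphi$ elsewhere.
- Each root $s$ of network $\ell$ has an *offer*, with signature $-\Phi_s$, fee $-2k\varphi$ and probability $1/(4M_\ell)$.
- Fillers take the remaining probability, which is at least $7/8$.

An offer together with the links on its path has total signature zero. The total fee is $-k\varphi$ if the path ends at a bit $0$, and $+k\varphi$ otherwise. In the first case we call the offer *profitable*. Let $D_\ell$ be the power of two in $[200LM_\ell,400LM_\ell)$.

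> **Algorithm 2: One Solve per Time Scale**
>
> 1. At the end of period $D_\ell$, solve $\min\{W: Z=0,\ 0\le x\le1\}$ over the stored requests of network $\ell$. If the support consists of offers and their disjoint paths, mark these types.
> 2. Accept a marked offer of network $\ell$ if $t\le T-2D_\ell$.
> 3. Accept a marked link if fewer copies of it than of its offer have been accepted.
> 4. Accept a filler if this leaves the total number of accepted requests at most $B-(T-t)/2$.
> 5. Reject every other request, and every request that does not fit the remaining inventory.

### 3.4 Application to Re-solving Schedules

**Corollary 3.6.** *Consider hybrid policies with $m^2L^2$ bits. In each case below, there is a family satisfying Assumption 2.1 on which the stated lower bound holds, while solving only at powers of two achieves $\Delta_T=O(L^{3/2})$.*

1. *If $T^{1/(K+20)}\ge L^3$, then $K$ calls give $\Delta_T=\Omega(T^{1/(K+20)}/\sqrt L)$.*
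2. *If $L^{60}\le f\le T$, then calling every $f$ periods gives $\Delta_T=\Omega(f^{1/20}/\sqrt L)$.*
3. *For every fixed integer $\alpha\ge3$ and all large $T$, making $\lfloor\log T/(\alpha\log L)\rfloor-20$ calls gives $\Delta_T=\Omega(L^{\alpha-1/2})$. Here $m=\Theta(L^{4\alpha+2})$.*

On the last family, a doubling schedule therefore uses the fewest solves possible, up to a factor of order $\log\log T$.

## 4 Conclusion and Discussion

For large instances, low regret and near-linear memory can be incompatible. An offline solver with access to the history, as in the architecture of Sun et al. (2025), can accomplish something that no bounded-memory price update can. Both the number and the timing of its solves matter.

### Discussion of Scope

Our lower bounds are polynomial in $m$. They do not grow with $T$ on a fixed instance, in agreement with Lyu (2026) and Li and Zhang (2026). The hard distributions have many rare types, and they do not satisfy the continuous non-degeneracy assumption of Sun et al. Our algorithms use primal LP solutions and are analyzed only on these families. We do not claim that dual-price thresholds attain the same upper bounds. The exponent $1/2$ in Theorem 3.2 is optimal, but we have not optimized the logarithms or the constant $20$. The exact exponent for $K\ge1$ solves remains open.

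# Appendix

**Structure of the Appendix.** Section A establishes the LP and network properties of the instances. Section B shows that a bounded-memory algorithm cannot find the end of a path. Section C proves the results of Section 3.

## A Primary Results and Properties

**Lemma A.1** (Prices). *There is an absolute integer $C_0$ with the following property. Fix a set of at most $T$ vertices, a subset $Q$ of size at most $H$, and $y\in[0,4k]^Q$. Let $q\ge C_0k^2HL$ and $\varphi=1/(16k\sqrt H)$, and draw the codes independently and uniformly. With probability at least $1-T^{-2}$, the codes of $Q$ are linearly independent and some $p\in\mathbb R^q$ satisfies*
$$\|p\|_1\le\tfrac12,\qquad\langle p,\Phi_v\rangle=\varphi y_v\ \ (v\in Q),\qquad|\langle p,\Phi_v\rangle|\le\varphi/4\ \ (v\notin Q).$$

We call such a $p$ a *price for $y$*. We will use two consequences when $Q$ is the union of the roots' paths.

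- **Decoys are costly.** Every vertex $u$ has $\langle p,\Phi_u\rangle\ge-\varphi/4$. Hence every decoy has $\langle p,z\rangle\le\varphi/2$. If its fee is at least $\varphi$, its reduced cost is at least $\varphi/2$.
- **Flow is conserved.** Suppose $\sum_{v\in Q}X_vz_v=\sum_s\alpha_s\Phi_s$, where $s$ ranges over the roots. Compare coefficients of the independent codes, layer by layer. This shows that $X_v$ is the sum of $\alpha_s$ over the roots whose paths contain $v$.

**Lemma A.2** (Merging of Paths). *Let the values of $h$ be independent and uniform.*

*(a) For $j<k$, let $\nu_j$ be the law, given $h$, of the vertex of $V_k$ reached from a uniform vertex of $V_{j+1}$. Then $\mathbb E\|\nu_j\|_2^2\le k/n$.*

*(b) With $c$ roots and an integer $\mu\ge1$, some vertex lies on more than $\mu$ of their paths with probability at most $c(ck/n)^\mu$.*

**Proof of Lemma 3.1.** The coordinates of $Ax-b$ are $(N-B)/2\pm(Z-g)_i/4$, and $\langle r,x\rangle=N/2-W/4$. These identities give the formula for $e(x)$ and (1). Inequality (2) follows from $\langle p,g-Z\rangle\le\frac12\|Z-g\|_\infty$. ∎

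**Proof of Lemma A.1.** Let $G$ be the matrix whose columns are the codes of $Q$. By (F4), for large $C_0$ its least singular value is at least $\sqrt q/2$ with probability at least $1-T^{-3}$. On this event, set $p=\varphi G(G^\top G)^{-1}y$. Then $G^\top p=\varphi y$, and
$$\|p\|_2\le\frac{2\varphi\|y\|_2}{\sqrt q}\le8k\varphi\sqrt{H/q},\qquad\|p\|_1\le\sqrt q\,\|p\|_2\le\tfrac12.$$
The codes outside $Q$ are independent of $p$. By (F2), each violates the last condition with probability at most $2\exp(-q/(2048k^2H))\le2T^{-4}$, provided $C_0\ge8192$. A union bound finishes the proof. ∎

**Proof of Lemma A.2.** For (a), $\mathbb E\|\nu_j\|_2^2$ is the probability that the walks from two independent uniform vertices end together. While they are apart, they meet in each layer with probability $1/n$.

For (b), fix $\mu+1$ roots and reveal their paths one at a time. Until path $i+1$ meets an earlier path, each of its steps is a fresh uniform choice. It therefore meets one with conditional probability at most $ik/n$. All $\mu+1$ paths share a vertex with probability at most $\mu!\,(k/n)^\mu$. Multiply by $\binom c{\mu+1}$. ∎

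## B Analysis of Bounded-Memory Algorithms

A *block algorithm* reads a stream in consecutive blocks of predetermined lengths, each at most $M$. It processes each block without restriction and passes a state of $S\ge1$ bits to the next. Its output is an arbitrary function of the last block and the state entering that block. Conditioning on the seed lets us assume that it is deterministic.

The symbol $\perp$ stands for a filler. To *erase* a symbol is to replace its occurrences by $\perp$.

**Lemma B.1** (Erasure). *Let $Y_1,Y_2,\dots$ be independent symbols from a finite alphabet. Let $U$ be a set of at most $M/2$ symbols other than $\perp$, such that*
$$\mathbb P(Y_t=u)\le\tfrac2M\,\mathbb P(Y_t=\perp)\qquad\text{for all }t\text{ and all }u\in U.$$
*Let $s(Y)$ be the state of a block algorithm after $\gamma$ blocks, and let $Y^{-u}$ be $Y$ with $u$ erased. Then*
$$\sum_{u\in U}\mathrm{TV}\big(s(Y),s(Y^{-u})\big)\le9\gamma\sqrt{MS}.$$

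For the next lemma, take a network with $n\ge4$. Let the values of $h$ and the bits $\sigma(v)$, $v\in V_k$, be independent and uniform. Independently of these, draw i.i.d. symbols $\omega_t$. Each vertex has probability $1/M$, the symbol $\perp$ has probability at least $1/2$, and other symbols may take the rest. On symbol $v$, the algorithm sees $(v,h(v))$, or $(v,\sigma(v))$ if $v\in V_k$. Any other symbol reveals only itself. Let $v_1,\dots,v_k$ be the path of a fixed vertex $v_1\in V_1$.

**Lemma B.2** (The End of a Path Is Hidden). *Suppose that a block algorithm reads $\Gamma\le k/9$ blocks, and put*
$$\varepsilon=\frac{k^2\sqrt{MS}}n+e^{-k/36}.$$

*(a) If it outputs a list $\mathcal L\subseteq V_k$ of size at most $\lambda$, then $\mathbb P(v_k\in\mathcal L)\le\sqrt{\lambda k/n}+\varepsilon$.*

*(b) If it outputs $\psi\in[-1,1]$, then $\mathbb E[\psi\,(-1)^{\sigma(v_k)}]\le\sqrt{k/n}+2\varepsilon$.*

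**Proof of Lemma B.1.** First consider one block with a fixed incoming state. The likelihood ratio of $Y^{-u}$ with respect to $Y$ is $\Lambda_u(y)=\prod_t\rho_{t,u}(y_t)$, where
$$\rho_{t,u}(u)=0,\qquad\rho_{t,u}(\perp)=1+\frac{\mathbb P(Y_t=u)}{\mathbb P(Y_t=\perp)},\qquad\rho_{t,u}=1\ \text{ otherwise}.$$
Here $0/0$ is read as $0$. Every partial product is at most $(1+2/M)^M\le e^2$. Since $|U|\le M/2$, we also have $\sum_u|\rho_{t,u}(y_t)-1|\le1$ for every value of $y_t$. Changing one coordinate of $y$ therefore changes the vector $(\Lambda_u(y))_{u\in U}$ by at most $2e^2$ in $\ell_1$ norm.

For each $u$, choose a set $E_u$ of states such that
$$\mathrm{TV}\big(s(Y),s(Y^{-u})\big)=\mathbb E\big[(\Lambda_u(Y)-1)\mathbf 1\{s(Y)\in E_u\}\big].$$
For each state $s$, let $F_s=\sum_{u:\,s\in E_u}(\Lambda_u-1)$. These $2^S$ functions have mean zero and differences bounded by $2e^2$. By (F3), the sum of the distances is
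$$\mathbb E\,F_{s(Y)}(Y)\le\mathbb E\max_sF_s(Y)\le2e^2\sqrt{MS\ln2/2}\le9\sqrt{MS}.$$

For several blocks, compare erasing $u$ from blocks $i,\dots,\gamma$ with erasing it from blocks $i+1,\dots,\gamma$. In both streams, the state entering block $i$ has the same law. This law does not depend on $u$, and the state is independent of block $i$. Condition on the state and apply the one-block bound. For each $u$, the later blocks act on both outcomes by the same random map, which cannot increase total variation. Summing over $i$ proves the lemma. ∎

**Proof of Lemma B.2.**

*Step 1: the path stalls.* Set $\beta_0=1$. For $j=1,\dots,k-1$ in turn, let $\beta_j$ be the first block with index at least $\beta_{j-1}$ that contains the symbol $v_j$. If there is none, set $\beta_j=\Gamma+1$ and $J=j$, and stop. If this never happens, set $J=k$.

Condition on $h$ and on the positions of $v_1,\dots,v_{j-1}$, and suppose that $\beta_{j-1}\le\Gamma$. The other positions hold $v_j$ independently, each with probability at most $1/(M-k)$. Since $kn\le M/2$ and $n\ge4$, we have $k+1\le M/4$. Thus $\beta_j>\beta_{j-1}$ with conditional probability at least
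$$\Big(1-\frac1{M-k}\Big)^M\ge e^{-M/(M-k-1)}\ge\tfrac14.$$
If $J=k$, then fewer than $\Gamma\le(k-1)/8$ of these $k-1$ steps are strict increases. Stochastic domination and (F1) give
$$\mathbb P(J=k)\le e^{-(k-1)/32}\le e^{-k/36}.\tag{3}$$

*Step 2: early copies can be erased.* For $1\le j\le k-1$, obtain $\omega^{(j)}$ from $\omega$ by erasing $v_i$ from the blocks before $\beta_{i-1}$, for every $i\le\min(j,J)$. Then $\omega^{(1)}=\omega$. By the definition of $\beta_j$,
$$\text{if }j\le J,\text{ then }v_j\text{ does not occur in }\omega^{(j)}\text{ before block }\beta_j.\tag{4}$$

Fix $j\le k-2$. Condition on $\sigma$, on all values of $h$ except $h(v_j)$, and on the positions of $v_1,\dots,v_j$ in $\omega$. This is well defined because the earlier layers determine $v_j$. The conditioning determines whether $J\le j$, and in that case $\omega^{(j+1)}=\omega^{(j)}$.

Suppose instead that $J>j$. Then $\beta_j\le\Gamma$ is determined, and the following hold under the conditioning.

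- The vertex $u=h(v_j)$ is uniform on $V_{j+1}$ and independent of $\omega^{(j)}$.
- The entries of $\omega^{(j)}$ are independent. Each is either a fixed symbol outside $V_{j+1}$, or has the original law conditioned on avoiding $v_1,\dots,v_j$. The hypothesis of Lemma B.1 therefore holds with $U=V_{j+1}$.
- By (4), the rule by which the algorithm processes the symbols before block $\beta_j$ does not depend on $u$.

The stream $\omega^{(j+1)}$ is obtained by erasing $u$ from exactly those blocks. By Lemma B.1, the two laws of the state entering block $\beta_j$ are at distance at most $9\Gamma\sqrt{MS}/n$, on average over $u$. Given $u$, the remaining blocks are the same in both streams and are independent of the earlier ones. Hence the same bound holds for the joint law of $(h,\sigma,\text{output})$.

Summing over $j$, replacing $\omega$ by $\omega^{(k-1)}$ changes this joint law by at most
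$$9k\Gamma\sqrt{MS}/n\le k^2\sqrt{MS}/n.\tag{5}$$

*Step 3: the erased stream does not reveal the end.* Run the algorithm on $\omega^{(k-1)}$, and fix $j<k$. The event $J=j$ depends only on $\omega$ and on $h$ in the layers before $j$. It is therefore independent of $(\nu_j,\sigma)$.

On this event, $\omega^{(k-1)}=\omega^{(j)}$, and by (4) the symbol $v_j$ never occurs. Condition on $\omega$, $\sigma$ and all values of $h$ except $h(v_j)$. The output is then fixed, while $v_k$ has law $\nu_j$.

In case (a), the conditional success probability is $\nu_j(\mathcal L)\le\sqrt\lambda\,\|\nu_j\|_2$. In case (b), the conditional expectation is at most $|\sum_v\nu_j(v)(-1)^{\sigma(v)}|$, whose second moment is $\mathbb E\|\nu_j\|_2^2$. By Lemma A.2(a), the event $J=j$ contributes at most $\mathbb P(J=j)\sqrt{\lambda k/n}$ in case (a), and $\mathbb P(J=j)\sqrt{k/n}$ in case (b).

Sum over $j$ and add the errors (3) and (5). In case (b), the error (5) counts twice, because the integrand ranges over $[-1,1]$. ∎

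## C Main Results

### C.1 Proof of Theorem 3.2

*The family.* Set
$$M=\Big\lfloor\frac T{100L}\Big\rfloor,\quad k=2000L,\quad n=\Big\lfloor\frac M{2k}\Big\rfloor,\quad c=\Big\lfloor\frac q{C_0k^3L}\Big\rfloor,\quad H=ck,\quad\varphi=\frac1{16k\sqrt H}.$$
Then $n=\Theta(T/L^2)$, $c=\Theta(m/L^4)$ and $ck/n\le e^{-2}$.

Use one network with $c$ roots, and let $g$ be the sum of their codes. Each link has probability $1/M$ and fee $\varphi$. Fillers take the remaining probability, which is at least $1/2$. Since $\|g\|_\infty\le c$, Assumption 2.1 holds.

For $v\in Q\cap V_j$, let $y_v=k-j+1$ and $y'_v=y_v+k$. Call $(h,\Phi)$ *good* if

- no vertex lies on more than $L$ of the roots' paths,
- the codes of $Q$ are linearly independent, and
- there are prices $p$ for $y$ and $p'$ for $y'$.

By Lemmas A.1 and A.2(b), a uniform pair fails to be good with probability at most $2T^{-2}+ce^{-2L}<1/2$. Fix $\Phi$ for which at least half of all maps $h$ are good, and let $\Xi$ consist of the corresponding distributions.

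Under $p$, fillers and links of $Q$ have reduced cost zero, and $\langle p,g\rangle=\varphi ck$. By (2),
$$\mathrm{cost}(x)\ge\varphi ck+\tfrac\varphi2\,(\text{mass on decoys})+\tfrac12\|Z-g\|_\infty.\tag{6}$$
Under $p'$, links of $Q\cap V_k$ have reduced cost $-\varphi k$, all other reduced costs are nonnegative, and $\langle p',g\rangle=2\varphi ck$. Let $X$ be the mass accepted on links of $Q\cap V_k$. Then
$$\mathrm{cost}(x)\ge2\varphi ck-\varphi kX.\tag{7}$$

Let $\mathcal E$ be the event that

- the first and the last $\lfloor T/3\rfloor$ periods each contain at least $B$ fillers and at least $L$ copies of every link of $Q$, and
- no link of $Q$ occurs more than $300L$ times overall.

A link's expected count is at least $32L$ in each third and at most $101L$ overall. The expected number of fillers in a third is at least $\lfloor T/3\rfloor/2$. By (F1), $\mathbb P(\mathcal E)\ge1-T^{-2}$.

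On $\mathcal E$, the first third contains the following solution. Take each link of $Q$ once for every path through it, and add $B-ck$ fillers. This solution has $Z=g$, $N=B$ and cost $\varphi ck$. By (1) and (6), it is optimal both for the first third and for the whole horizon, with value
$$\mathrm{OPT}=B/2-\varphi ck/4.\tag{8}$$

*Part (b).* Consumption is nonnegative and the quotas are dominated by a feasible solution, so Algorithm 1 is always feasible.

On $\mathcal E$, relations (1), (6) and (8) force every optimal solution of its LP to use no decoys and to have $Z=g$ and $N=B$. By flow conservation, its masses on the types are exactly those of the solution above. They are integers, and the last third contains enough copies to fill every quota. The regret is therefore zero on $\mathcal E$, and it is at most $T$ otherwise.

*Part (a).* An ordinary policy is a batch policy with $f=1$. Group the batches into blocks of $\lfloor M/f\rfloor$ batches each. There are $\Gamma\le2T/M+1\le210L\le k/9$ blocks.

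Let $\mathcal F$ be the event that the total mass accepted on links is at most $2ck$. Outside $\mathcal F$, we have $\mathrm{cost}(x)\ge W\ge2\varphi ck$. Together with (1), (7) and (8), this shows that for good $h$, on $\mathcal E$,
$$\mathrm{reg}(x)+\mathrm{viol}(x)\ge\frac{\mathrm{cost}(x)-\varphi ck}4\ge\frac{\varphi k}4\big(c-X\mathbf 1_{\mathcal F}\big).\tag{9}$$

For each block $\gamma$, list the vertices of $V_k$ whose links receive mass at least $L^{-2}$ in that block. Replace the list by the empty set if it has more than $\lambda=2ckL^2$ entries. On $\mathcal F$, no list is replaced.

Each list is the output of a block algorithm that reads the first $\gamma$ blocks. Our parameters give
$$\sqrt{\lambda k/n}=O(L^{-5}),\qquad\varepsilon=O(L^{-5/2}).$$
Let $h$ be uniform over all maps. By Lemma B.2(a) and a union bound over blocks, the end of a given root's path is listed at least once with probability $O(L^{-3/2})$.

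On $\mathcal E\cap\mathcal F$, the link of that end vertex receives mass at most $\Gamma L^{-2}$ if it is never listed, and at most $300L$ in any case. Summing over the roots,
$$\mathbb E[X\mathbf 1_{\mathcal E\cap\mathcal F}]\le c\big(\Gamma L^{-2}+300L\cdot O(L^{-3/2})\big)=O(c/\sqrt L).$$
Conditioning on $h$ being good at most doubles this expectation. Outside $\mathcal E$, we have $\mathrm{reg}+\mathrm{viol}\ge-T$. Averaging (9) over $\Xi$ therefore gives
$$\Delta_T\ge\frac{\varphi kc}4\big(1-O(L^{-1/2})\big)-\frac1T=\Omega\big(\sqrt{c/k}\big)=\Omega\big(\sqrt m/L^{5/2}\big).\qquad∎$$

### C.2 Proof of Theorem 3.5

*The family.* Note that $K+1\le L$ and $3D_K\le T$. Set $H=Lk^2$ and $q=C_0k^4L^2$, so that the fee $\varphi$ of Section 3.3 is the one in Lemma A.1. Let $Q$ be the union of the roots' paths in all networks. For $v\in Q$ in layer $j$, whose path ends at $u$, put
$$y_v=k-j+1+2k\sigma(u).$$

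Call $(h,\sigma,\Phi)$ *good* if

- the roots' paths are disjoint,
- the codes of $Q$ are linearly independent and there is a price $p$ for $y$, and
- $|\langle\Phi_u,\Phi_v\rangle|\le q/4$ for all $u\ne v$.

The last condition lets a policy read a request's vertices from its signature $z$. They are exactly the vertices $v$ with $|\langle z,\Phi_v\rangle|\ge3q/4$.

By Lemma A.1, Lemma A.2(b) with $\mu=1$, and (F2), a uniform triple fails to be good with probability at most $2T^{-2}+Lk^3/n_0\le L^{-2}$. Fix $\Phi$ for which this bound holds over $(h,\sigma)$. Let $\Xi$ consist of the distributions with good parameters.

Under $p$, fillers and links of $Q$ have reduced cost zero, and decoys have positive reduced cost. Profitable offers have reduced cost $-k\varphi$, and the other offers have $+k\varphi$. Let $N_+$ be the number of profitable offers that arrive, and define
$$\mathrm{Err}=\sum_{t:\ \text{profitable offer}}(1-x_t)+\sum_{t:\ \text{other offer}}x_t.$$
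By (2),
$$\mathrm{cost}(x)\ge k\varphi\,(\mathrm{Err}-N_+).\tag{10}$$

Let $\mathcal E$ be the event that both of the following hold.

- For each $\ell$ and each interval $I$ with $|I|\ge D_\ell$, every offer of network $\ell$ occurs between $1$ and $|I|/(2M_\ell)$ times in $I$, and every link of that network occurs at least $|I|/(2M_\ell)$ times.
- In each interval of length at least $100L$, at least half of the requests are fillers.

There are at most $4T^3$ conditions. By (F1), each fails with probability at most $e^{-6L}$. Hence $\mathbb P(\mathcal E)\ge1-T^{-2}$.

On $\mathcal E$, the hindsight solution can accept every profitable offer together with one copy of its path. This takes at most $\sum_\ell k(k+1)T/(2M_\ell)\le B$ requests, and fillers bring the count to $B$. By (1) and (10), on $\mathcal E$,
$$\mathrm{OPT}=\frac B2+\frac{k\varphi N_+}4,\qquad\mathrm{reg}(x)+\mathrm{viol}(x)\ge\frac{k\varphi}4\,\mathrm{Err}.\tag{11}$$

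*Part (a).* Draw $(h,\sigma)$ uniformly. Let $\mathcal F_\ell$ be the event that no call is made at the end of any of the periods $M_\ell+1,\dots,M_{\ell+1}-1$. These $K+1$ windows are disjoint and precede $M_{K+1}=\tau$. At least one of them contains no call, so
$$\sum_{\ell=0}^K\mathbb P(\mathcal F_\ell)\ge1.\tag{12}$$

Fix $\ell$, a root of network $\ell$, and a period $t\le M_{\ell+1}=RM_\ell$. Let $\sigma^*$ be the bit at the end of this root's path. Let $x$ be the decision the policy would make if the root's offer arrived in period $t$. Let $\chi$ indicate that no call is made at the end of periods $M_\ell+1,\dots,t-1$. Put $\psi=\chi(2x-1)$.

Condition on the parameters of the other networks. Then $\psi$ is the output of a block algorithm with $S+1$ bits and at most $R=k/9$ blocks of length at most $M_\ell$. This algorithm simulates the first block exactly, including any calls, since those calls read only that block. It then simulates the online state, and enters an absorbing state if another call is made.

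Since $M_\ell\ge SR^8$,
$$\frac{k^2\sqrt{M_\ell(S+1)}}{n_\ell}=O\big(Lk^3\sqrt{S/M_\ell}\big)=O(L/R)=O(L^{-2}).$$
The other terms in Lemma B.2(b) are smaller. Thus $\mathbb E[\psi(-1)^{\sigma^*}]\le O(L^{-2})$.

The offer arrives in period $t$ with probability $1/(4M_\ell)$, independently of the past and of the hidden parameters. Its contribution to $\mathrm{Err}$ is then
$$\frac{1-(2x-1)(-1)^{\sigma^*}}2\ \ge\ \frac{\chi-\psi(-1)^{\sigma^*}}2.$$
This contribution is at most $1$, the parameters are good with probability at least $1-L^{-2}$, and $\chi\ge\mathbf 1_{\mathcal F_\ell}$. The expected contribution from good parameters is therefore at least
$$\frac{\mathbb P(\mathcal F_\ell)-O(L^{-2})}{8M_\ell}.$$
Sum over the $RM_\ell$ periods, the $k$ roots and the $K+1\le L$ networks. By (12),
$$\mathbb E[\mathrm{Err}\cdot\mathbf 1_{\text{good}}]\ge\frac{Rk}8\big(1-O(L^{-1})\big)\ge\frac{Rk}{10}.$$
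Some $\mathcal P\in\Xi$ thus has $\mathbb E\,\mathrm{Err}\ge Rk/10$. Outside $\mathcal E$, the inequality in (11) fails by at most $2T$. Hence
$$\Delta_T\ge\frac{k\varphi}4\cdot\frac{Rk}{10}-\frac2T=\frac R{640\sqrt L}-\frac2T.$$

*Part (b).* The online state holds the inventory and $O(Lk^2)$ vertex names and counters. This takes $O(mL)=O(R^5)\le S$ bits. Step 5 guarantees feasibility.

Work on $\mathcal E$, and first omit the inventory check. We show that the final allocation is feasible. Since consumption is nonnegative, the check is then never triggered.

The first $D_\ell$ periods contain every offer of network $\ell$, and enough links to route all the profitable ones. By the reduced costs above, every optimal solution in Step 1 takes all profitable offers, no other offers and no decoys. By flow conservation, the marked types are exactly the profitable offers and their paths.

We next show that every marked link catches up with its offer by time $T-D_\ell$. Suppose that its deficit is positive at that time, and let $s$ be the last earlier time at which the deficit was zero. An offer was accepted in period $s+1$, so $s<T-2D_\ell$. The interval $I=(s,T-D_\ell]$ therefore has length at least $D_\ell$, and every copy of the link in $I$ is accepted. On $\mathcal E$, the link occurs in $I$ at least as often as the offer, a contradiction.

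It follows that $Z=0$ at the end, and that only fillers are accepted in the last $100L$ periods. As in the hindsight solution, at most $B$ offers and links are accepted in total.

We now bound the total count $N$.

- *Upper bound.* If no filler is accepted, then $N\le B$. Otherwise, let $s$ be the last period in which one is accepted. The count at time $s$ is at most $B-(T-s)/2$. At most $(T-s)/2$ requests are accepted later if $T-s\ge100L$, and none otherwise. Thus $N\le B$, and the allocation is feasible.
- *Lower bound.* More than $B$ fillers arrive, so some filler is rejected. Let $s$ be the last period in which this happens. The count at time $s$ exceeds $B-(T-s)/2-1$, and all later fillers are accepted. The same two cases give $N\ge B-50L-1$.

Profitable offers of network $\ell$ are missed only in the first $D_\ell$ and the last $2D_\ell$ periods. They number at most $3kD_\ell/(2M_\ell)\le600Lk$. By (1) and (11), the regret on $\mathcal E$ is at most
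$$\frac{50L+1}2+(K+1)\cdot600Lk\cdot\frac{k\varphi}4\le26L+10(K+1)\sqrt L=O(L^{3/2}).$$
The complement of $\mathcal E$ adds at most $1/T$ in expectation. ∎

### C.3 Proof of Corollary 3.6

Apply Theorem 3.5 with $S=R^{11}$, so that $\tau=R^{K+20}$. Since $R\ge L^3$, we have $m^2L^2=O(R^{10})\le S$. Choose the remaining parameters as follows.

1. Take $R=\lfloor T^{1/(K+20)}\rfloor$.
2. Take $K=0$ and $R=\lfloor f^{1/20}\rfloor$. Then $\tau\le f$, so no call precedes period $\tau$.
3. Take $R=L^\alpha$ and $K=\lfloor\log T/\log R\rfloor-20$.

In each case $R\ge L^3$ and $\tau\le T$, so part (a) gives the lower bound. Algorithm 2 solves only at the times $D_\ell$, which are powers of two, so part (b) gives the upper bound. ∎
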